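# Worst-case analysis of the Elo rating algorithm under round-robin schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of the Elo algorithm in round-robin tournaments is usually studied by drawing opponents at random, which gives a time constant, in games per team, that is inversely proportional to the step size $\beta$. Actual tournaments follow a fixture list. This paper asks how much a complete round-robin of $M$ teams is guaranteed to improve the ratings, whatever the list. We prove that, when $\beta M\to\infty$, every season removes at least a fraction $(\pi^2-o(1))(4-\beta)/(\beta M)$ of the noise-free squared error. The constant $\pi^2$ is optimal, and the extremal schedule is the standard circle method (Berger tables). For the exact stochastic algorithm with $M^{-1}\ll\beta\ll M^{-2/3}$, the worst-case time constant is $\beta M^2/(2\pi^2)$ rounds, which increases with the step size. For odd $M$, we also give explicit step sizes below which the circle method is the fastest of all schedules, and above which it is the slowest, in the linearized model. Playing the same rounds in random order removes the slowdown.

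## 1. Introduction

The Elo algorithm rates teams by transferring points between opponents after each game. Its convergence has been studied through kinetic equations [2], Markov chains [3, 4, 5], and adaptive filtering [1]. In particular, Zanco, Szczecinski, Kuhn, and Seara [1] obtain for round-robin tournaments a time constant of about $1/(\beta\bar h)$ games per team, where $\bar h$ is the mean curvature of the loss. Olesker-Taylor and Zanetti [4] prove contraction at a rate of this order for capped ratings, and Cortez and Tossounian [5] prove exponential convergence without a cap.

These works draw opponents at random. In an actual round-robin, the games are grouped into rounds and each pair meets exactly once. The usual construction, the circle method, is known to maximize the carry-over effect for even $M$ [6]. Its effect on the convergence of Elo does not appear to have been examined.

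A related question arises for cyclic projection methods. There, a fixed order can be much slower than a random one [7], and consecutive, equally spaced angles are a classical slow order in tomography [8]. The general bounds [9, 10] do not identify the worst round-robin. For example, if each game equalizes the errors of the two opponents, the bound of Yu and Diakonikolas [10] with a row-sum estimate guarantees that a season removes about $1/(2M)$ of the squared error. The optimal guarantee turns out to be $\pi^2/M$.

The aims of the present work are to

i) find the sharp improvement guaranteed by one season, over all round-robin schedules (Theorem 1);

ii) identify fastest and slowest schedules in leagues of finite size (Theorem 2);

iii) obtain the sharp worst-case time constant of the exact algorithm (Theorem 3); and

iv) show that the slowdown persists at fixed step size, and how to avoid it (Theorem 4).

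The proof of Theorem 1 borrows two ideas from sorting networks: the Dirichlet energy of a limiting random trajectory [11], and the expression of a crossing rate as a mean relative speed [12]. The energy bound in [11] uses the fact that the particles finish in reverse order. Here the trajectories only have to meet, and their distribution is unknown. We use instead the fact that every team plays at the same rate.

Section 2 states the problem, Section 3 presents the analysis, Section 4 discusses its consequences, and Section 5 concludes. Three longer proofs are given in the appendices.

Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathcal V$ is the space of vectors whose entries sum to zero. Games are indexed by $k$ and rounds by $t$.

## 2. Problem statement

### 2.1. Rating model and algorithm

Consider $M\ge3$ teams with true skills $\boldsymbol\theta^*\in\mathcal V$. The vector $\mathbf x_k$ has entry $1$ for the home team of game $k$, entry $-1$ for the away team, and zeros elsewhere. The outcomes $y_k\in\{0,1\}$ are independent, with
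$$\Pr\{y_k=1\}=\sigma(\mathbf x_k^{\mathsf T}\boldsymbol\theta^*+\eta),\qquad \sigma(z)=1/(1+\mathrm e^{-z}),$$
where $\eta$ is the home-field advantage. If $\mathcal G_t$ is the set of games in round $t$, the algorithm reads
$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\beta\sum_{k\in\mathcal G_t}[y_k-\sigma(\mathbf x_k^{\mathsf T}\boldsymbol\theta_t+\eta)]\mathbf x_k,\qquad \boldsymbol\theta_0=\mathbf 0. \tag{1}$$
We assume $0<\beta\le2$. The mean-square deviation (MSD) is $\bar d_t=\mathbb E\|\boldsymbol\theta_t-\boldsymbol\theta^*\|^2$.

### 2.2. Round-robin schedules

Let $n=M$ for odd $M$ and $n=M-1$ for even $M$, and put $\phi=\pi/n$. A *schedule* arranges all pairs of teams into $n$ rounds so that no team plays twice in a round. Thus each team rests exactly once if $M$ is odd, and never if $M$ is even. These $n$ rounds form a *season*. A *calendar* is a sequence of seasons, possibly with different schedules. Venues are arbitrary.

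Let $\mathbf P_t$ be the permutation matrix that exchanges the opponents of round $t$. Over any season,
$$\sum_t\mathbf P_t=-(M-n)\mathbf I\preceq0\quad\text{on }\mathcal V. \tag{2}$$

In the *circle method*, the teams are labelled by $\mathbb Z_n$, and $i$ meets $j$ when $i+j\equiv t \pmod n$. The team with $2i\equiv t$ rests if $M$ is odd, and meets an additional team $\infty$ if $M$ is even.

## 3. Proposed analysis

We first write the algorithm as an averaging process and solve it for the circle method. We then bound all other schedules, and finally return to the stochastic recursion (1).

### 3.1. Averaging form of the algorithm

Consider the recursion
$$\mathbf e_{t+1}=\mathbf e_t-\sum_{k\in\mathcal G_t}p_ku_k\mathbf x_k,\qquad u_k=\mathbf x_k^{\mathsf T}\mathbf e_t,\qquad 0<p_k\le\tfrac12. \tag{3}$$
It preserves $\mathcal V$, never enlarges the range of the entries, and satisfies
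$$\|\mathbf e_t\|^2-\|\mathbf e_{t+1}\|^2=\sum_{k\in\mathcal G_t}2p_k(1-p_k)u_k^2\ \ge\sum_{k\in\mathcal G_t}p_ku_k^2. \tag{4}$$

Let $\bar{\boldsymbol\theta}_t$ be the *noise-free* ratings, obtained from (1) by replacing $y_k$ with $\mathbb Ey_k$. By the mean value theorem, the error $\mathbf e_t=\bar{\boldsymbol\theta}_t-\boldsymbol\theta^*$ satisfies (3) exactly. If $\|\boldsymbol\theta^*\|_\infty\le b$, its gains obey
$$\beta\sigma'(4b+|\eta|)\le p_k\le\beta/4. \tag{5}$$
The difference of two runs of (1) with the same outcomes also satisfies (3).

The *homogeneous model* has $p_k=p$ for all $k$:
$$\mathbf e_{t+1}=(q\mathbf I+p\mathbf P_t)\mathbf e_t,\qquad q=1-p. \tag{6}$$
With $p=\beta\bar h$, this is the mean recursion of [1] with the actual schedule in place of the random one. For a repeated schedule, let $\rho^n$ be the spectral radius of the season map $\mathbf e_0\mapsto\mathbf e_n$ on $\mathcal V$. The time constant, in rounds, is $\tau=-1/\ln\rho$.

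### 3.2. Behavior under the circle method

Let $M$ be odd. For $\kappa=m\phi$ with $m=1,\dots,(n-1)/2$, define
$$c_t(i)=\cos[\kappa(2i-t)],\qquad s_t(i)=\sin[\kappa(2i-t)]. \tag{7}$$
The plane spanned by $\mathbf c_t$ and $\mathbf s_t$ does not depend on $t$, and these planes decompose $\mathcal V$. Moreover, $\mathbf P_t\mathbf c_t=\mathbf c_t$, $\mathbf P_t\mathbf s_t=-\mathbf s_t$, and
$$\mathbf c_t=\cos\kappa\,\mathbf c_{t+1}-\sin\kappa\,\mathbf s_{t+1},\qquad \mathbf s_t=\sin\kappa\,\mathbf c_{t+1}+\cos\kappa\,\mathbf s_{t+1}. \tag{8}$$
In this moving basis, every round of (6) acts by the same $2\times2$ matrix, with trace $2q\cos\kappa$ and determinant $1-2p$. After a season, the basis is multiplied by $(-1)^m$. The characteristic equation is
$$\lambda^2-2q\lambda\cos\kappa+q^2-p^2=0. \tag{9}$$
If $p/q\le\sin\kappa$, both roots have modulus $\sqrt{1-2p}$. Otherwise, the larger root is
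$$\lambda(\kappa)=q\cos\kappa+\sqrt{p^2-q^2\sin^2\kappa},$$
which decreases with $\kappa$. Therefore,
$$\rho_{\rm circ}=\begin{cases}\sqrt{1-2p},&p/q\le\sin\phi,\\ \lambda(\phi),&p/q\ge\sin\phi.\end{cases} \tag{10}$$

For even $M$ and $p/q>2\sin\phi$, Appendix B shows that the season map has an eigenvalue $-\lambda(\kappa)^n$ with
$$\phi<\kappa\le\phi\min\{2,\,1+8p^2n\}. \tag{11}$$

The roots $\lambda_\pm$ of (9) satisfy $(1-\lambda_+)(1-\lambda_-)=2q(1-\cos\kappa)$. When $\kappa/p\to0$, we have $1-\lambda_-\sim2p$, and hence
$$1-\lambda(\kappa)\sim\frac{q\kappa^2}{2p}. \tag{12}$$

The slow decay has a simple cause. An error pattern close to $\mathbf c_t$ is nearly equal on each pair of opponents, so the games hardly reveal it. The small corrections they produce turn it into $\mathbf c_{t+1}$, which is hidden from the next round.

### 3.3. Guaranteed improvement over one season

The main result says that, asymptotically, no schedule hides an error better.

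**Theorem 1.** *Let $0<p_-\le p\le1/2$ depend on $M$, with $Mp_-\to\infty$, and let $q=1-p$. Then (3) satisfies*
$$\|\mathbf e_n\|^2\le\Big[1-\big(\pi^2-o(1)\big)\frac{q}{pM}\Big]\|\mathbf e_0\|^2, \tag{13}$$
*uniformly over all schedules, all gains $p_k\in[p_-,p]$, and all $\mathbf e_0\in\mathcal V$. The circle method with $p_k=p$ attains the constant $\pi^2$ for odd $M$, and also for even $M$ if $p^2M\to0$.*

By (5), the theorem applies with $p=\beta/4$ to the noise-free ratings, for any bounded skills. The proof rests on an inequality for random paths, proved in Appendix A.

**Lemma 1.** *Let $X$ be a random absolutely continuous function on $[0,1]$ such that $X(s)$ has the same law $\mu$ for every $s$. Let $X'$ be a copy of $X$, and let $T$ be uniform on $[0,1]$. Suppose that each of $X'$ and $T$ is independent of $X$, and that $X(T)=X'(T)$ almost surely. Then*
$$\mathbb E\int_0^1\dot X(s)^2\,ds\ge\pi^2\operatorname{Var}(\mu).$$

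The idea is as follows. Suppose that, at a level $x$, the paths have density $f(x)$ and random velocity $V$. A path of velocity $v$ can find new opponents at rate at most $f(x)\mathbb E|V-v|$. Every path must find them at rate one, including a path of *median* velocity. This forces $\mathbb E|V|\ge1/f(x)$, and Wirtinger's inequality then gives the constant.

*Proof of Theorem 1.* The sharpness follows from (10)–(12). For (13), take any sequence of examples with $M\to\infty$, $\|\mathbf e_0\|^2=M$, and
$$\varepsilon_M:=1-\|\mathbf e_n\|^2/M\le c\,q/(pM).$$
We must show that $c\ge\pi^2$. Note that $\varepsilon_M\to0$.

Choose teams $i$ and $j$ independently and uniformly. Let $X_M$ and $X_M'$ be the piecewise linear interpolations of $t/n\mapsto e_t(i)$ and $t/n\mapsto e_t(j)$. Let $nT_M$ be the round in which the two teams meet. When $i=j$, use the resting round if $M$ is odd, and an independent uniform round if $M$ is even. Then $nT_M$ is uniform on the rounds and independent of $i$. By (4),
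$$\mathbb E\int_0^1\dot X_M^2=\frac nM\sum_k2p_k^2u_k^2\le\frac{np}{q}\varepsilon_M\le c, \tag{14}$$
$$\mathbb E|X_M(T_M)-X'_M(T_M)|^2=\frac2{M^2}\sum_ku_k^2\le\frac{2\varepsilon_M}{Mp_-}\to0. \tag{15}$$

Since $\mathbb EX_M(0)^2=1$, (14) gives tightness in $C[0,1]$, as well as $\mathbb E\|X_M\|_\infty^2\le2+2c$. Along a subsequence, $(X_M,X_M',T_M)$ converges in law to a triple $(X,X',T)$. Both independence properties pass to the limit, $T$ is uniform, and $X(T)=X'(T)$ by (15). By lower semicontinuity, $X$ is absolutely continuous and $\mathbb E\int\dot X^2\le c$.

Next, let $g$ be bounded with bounded second derivative. Game $k$ changes $\sum_ig(e_t(i))$ by at most
$$\|g''\|_\infty\int_0^{p_k|u_k|}(|u_k|-2y)\,dy=\|g''\|_\infty\,p_k(1-p_k)u_k^2.$$
So $\mathbb Eg(X_M(t/n))$ varies by at most $\|g''\|_\infty\varepsilon_M$ over the season. Hence the law $\mu$ of $X(s)$ does not depend on $s$.

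It remains to check that no variance is lost in the limit. The variable $Y_M=X_M(T_M)$ has mean zero and second moment in $[1-\varepsilon_M,1]$. Also,
$$|Y_M|\le\min\{\|X_M\|_\infty,\|X'_M\|_\infty\}+|X_M(T_M)-X_M'(T_M)|.$$
By independence, the minimum exceeds $K$ with probability at most $(2+2c)^2/K^4$. Together with (15), this shows that $Y_M^2$ is uniformly integrable. Thus $X(T)$, whose law is $\mu$, has variance one. Lemma 1 gives $c\ge\pi^2$. ∎

### 3.4. Leagues of finite size

For a repeated schedule in the homogeneous model, the comparison can be made exact.

**Theorem 2.** *Consider (6) with odd $M$.*

*(a) If $p/q\le\sin\phi$, the circle method has the smallest time constant of all schedules.*

*(b) If $p/q\ge\sin\phi\,\sqrt{2/(1-\sin\phi)}$, it has the largest.*

*Under the condition in (b), the bound $\rho\le\lambda(\phi)$ also holds for every schedule with even $M$.*

Part (a) uses the determinant argument familiar from successive over-relaxation, and part (b) leads to a Cassini oval, as in Brauer's eigenvalue bound (see [13] for both).

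*Proof.* (a) Each round has determinant $(1-2p)^{(M-1)/2}$ on $\mathcal V$, whose dimension is $M-1$. So $\rho\ge\sqrt{1-2p}$ for every schedule, and (10) attains this value.

(b) For real $\lambda$, the left side of (9) equals $|\lambda\mathrm e^{\mathrm i\kappa}-q|^2-p^2$. Put $\rho_0=q(1+\sin\phi)/\cos\phi$. Then
$$|\rho_0\mathrm e^{\mathrm i\phi}-q|^2=2q^2\sin^2\phi/(1-\sin\phi)\le p^2,$$
so $\rho_0\le\lambda(\phi)$. We may therefore assume that $\rho\ge\rho_0$.

Take a complex eigenvector $\mathbf e_0$ of the season map whose eigenvalue has modulus $\rho^n$. Let $z_0,\dots,z_{n-1}$ be the $n$th roots of this eigenvalue, in order of increasing distance from $q$. A discrete Fourier expansion and (6) give
$$\mathbf e_t=\sum_lz_l^t\mathbf a_l,\qquad \mathbf P_t\mathbf e_t=\sum_l\gamma_lz_l^t\mathbf a_l,\qquad\gamma_l=(z_l-q)/p.$$
On sequences of vectors, use the inner product $\langle f,g\rangle=n^{-1}\sum_{t<n}\rho^{-2t}\mathbf g_t^{\mathsf H}\mathbf f_t$. Terms with different $l$ are orthogonal, and $\mathcal P:(\mathbf f_t)\mapsto(\mathbf P_t\mathbf f_t)$ is a self-adjoint isometry. Normalizing $e=(\mathbf e_t)$ and writing $w_l=\|\mathbf a_l\|^2$, we have
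$$\sum_lw_l=\sum_l|\gamma_l|^2w_l=1.$$

Let $f=(z_0^t\mathbf a_0)$. By (2), $\langle\mathcal Pf,f\rangle\le0$. Also $\operatorname{Re}\gamma_0\ge0$, since $\operatorname{Re}z_0\ge\rho\cos\phi\ge q$. Therefore,
$$0\le\|e-f-\gamma_0\mathcal Pf\|^2=1-(1+|\gamma_0|^2)w_0+2\operatorname{Re}\gamma_0\,\langle\mathcal Pf,f\rangle$$
implies $w_0\le1/(1+|\gamma_0|^2)$. It follows that
$$1\ge|\gamma_0|^2w_0+|\gamma_1|^2(1-w_0)\ge\frac{|\gamma_0|^2(1+|\gamma_1|^2)}{1+|\gamma_0|^2},$$
that is, $|\gamma_0\gamma_1|\le1$.

The roots $z_0$ and $z_1$ are adjacent, so they equal $\rho\,\mathrm e^{\mathrm i(\psi\pm\phi)}$ for some $\psi$. Thus
$$p^4\ge|z_0-q|^2|z_1-q|^2=[(\rho^2+q^2)\cos\phi-2q\rho\cos\psi]^2+(\rho^2-q^2)^2\sin^2\phi.$$
Because $\rho\ge\rho_0$, the bracket is nonnegative at $\psi=0$. The right side is therefore smallest at $\psi=0$, where it equals $|\rho\,\mathrm e^{\mathrm i\phi}-q|^4$. Hence $\rho\le\lambda(\phi)$, and (10) completes the proof. ∎

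### 3.5. Mean-square deviation of the exact algorithm

We now return to (1), with random outcomes and no linearization.

**Theorem 3.** *Fix $b,z>0$ and $\eta$. Let $M\beta\to\infty$ and $M^{2/3}\beta\to0$, and put $t=n\lceil z\beta M/(2\pi^2)\rceil$.*

*(a) Uniformly over all calendars and all skills with $\|\boldsymbol\theta^*\|_\infty\le b$,*
$$\bar d_t\le\mathrm e^{-2z}\bar d_0+o(M).$$

*(b) If $\eta=0$ and $b\le1/3$, there are such skills, with $\bar d_0\ge Mb^2/8$, for which the circle method gives*
$$\bar d_t^{1/2}\ge\big(\mathrm e^{-z}-6b^2-o(1)\big)\bar d_0^{1/2}.$$

Since $b$ can be taken arbitrarily small in (b), the time constant $\beta M^2/(2\pi^2)$ in (a) cannot be reduced, for either parity of $M$.

*Proof.* In each round, $\boldsymbol\theta_t-\bar{\boldsymbol\theta}_t$ undergoes a step of (3) and then receives the independent, centered term $\beta\sum_{k\in\mathcal G_t}(y_k-\mathbb Ey_k)\mathbf x_k$. Hence
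$$\mathbb E\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}_t\|^2\le\beta^2Mt/4=o(M). \tag{16}$$
Part (a) follows from (16) and Theorem 1, applied to each season with the gains (5).

For (b), let $p=\beta/4$, so that $p^2M\to0$. Let $\boldsymbol\theta^*$ be the real eigenvector behind (10) or (11), scaled to have $\|\boldsymbol\theta^*\|_\infty=b$. For odd $M$, it samples a full period of a sinusoid, so $\bar d_0\ge Mb^2/2$. For even $M$, the bound on $\bar d_0$ is shown in Appendix B. By (12), the solution $\mathbf e_t^\circ$ of (6) started at $-\boldsymbol\theta^*$ has norm $(\mathrm e^{-z}+o(1))\bar d_0^{1/2}$.

We compare it with $\mathbf e_t=\bar{\boldsymbol\theta}_t-\boldsymbol\theta^*$. Since $0\le1/4-\sigma'(\xi)\le\xi^2/16$, (5) gives $0\le p-p_k\le\beta b^2$ and $p_k\ge\beta/8$. Put $w=p_ku_k-pu_k^\circ$ and $r=(p-p_k)u_k$, so that $u_k-u_k^\circ=(w+r)/p$. Game $k$ changes $\|\mathbf e-\mathbf e^\circ\|^2$ by
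$$-2w(w+r)/p+2w^2\le r^2/p\le32b^4p_ku_k^2.$$
Summing and using (4), we get $\|\mathbf e_t-\mathbf e_t^\circ\|^2\le32b^4\bar d_0$. Together with (16), this proves (b). ∎

### 3.6. Memory of the initialization

For larger step sizes, convergence can be measured by how soon the initial ratings are forgotten. Take $\mathbf c_0$ from (7) with $\kappa=2\phi$, setting $c_0(\infty)=1$ for even $M$. Let $\boldsymbol\delta_0$ be $\mathbf c_0$ minus its average. Run (1) from $\boldsymbol\delta_0$ and from $\mathbf 0$ with the same outcomes, and let $\boldsymbol\delta_t$ be the difference of the two runs.

**Theorem 4.** *Let $\|\boldsymbol\theta^*\|_\infty\le b$. There are constants $c,C>0$, depending only on $b$ and $\eta$, such that the following hold for $C/M\le\beta\le2$.*

*(a) Under the circle method, $\|\mathbb E\boldsymbol\delta_t\|\ge\frac34\|\boldsymbol\delta_0\|$ for all $t\le c\,(M/\beta)\ln(1+\beta^2M)$.*

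*(b) If the rounds of any schedule are played in uniformly random order, $\mathbb E\|\boldsymbol\delta_t\|^2\le\frac1{16}\|\boldsymbol\delta_0\|^2$ for all $t\ge C/\beta$.*

The proof is in Appendix C. At fixed $\beta$, the circle method thus needs at least of order $\ln M$ complete *seasons* to do what a random order does in a bounded number of *rounds*.

## 4. Discussion

### 4.1. Time constants and optimum step size

Consider the circle method in (6), with odd $M$. The first branch of (10) decreases with $p$. The second increases, because the left side of (9) decreases with $p$ for $\lambda\le1$. So convergence is fastest at
$$p_{\rm o}=\frac{\sin\phi}{1+\sin\phi},\qquad\text{where}\qquad\tau=\frac1{\operatorname{artanh}(\sin\phi)}\approx\frac M\pi.$$
No step size makes the slowest mode shrink by much more than a factor $\mathrm e^{\pi}\approx23$ per season.

Table 1 evaluates (10) for the setting $M=15$, $\bar h=1/8$ used in [1]. The two thresholds of Theorem 2 are then $\beta\approx1.38$ and $\beta\approx1.99$.

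*Table 1. Time constants, in rounds, in the homogeneous model.*

| $\beta$ | Random scheduling [1] | Circle method | Circle method among all schedules |
|---|---|---|---|
| 0.10 | 80.0 | 79.0 | fastest |
| 0.87 | 9.2 | 8.2 | fastest |
| 1.37 | 5.8 | 4.8 | fastest |
| 2.00 | 4.0 | 13.6 | slowest |
| 2.49 | 3.2 | 19.5 | slowest |

The value $\beta=0.87$ recommended in [1] lies in the range where the two predictions are close. Note also that $\tau$ describes the worst initial error. For exchangeable random skills, each plane (7) carries only a fraction $2/(M-1)$ of the initial MSD. Our results therefore do not conflict with the agreement with data reported in [1].

### 4.2. Why Theorem 1 needs more than linear algebra

The bound in Theorem 2(b) uses only that the $\mathbf P_t$ are symmetric involutions with $\sum_t\mathbf P_t\preceq0$. Theorem 1 is false in that generality.

To see this, take the reflections of the plane in the lines at angles $\alpha_t=(a/2)\cos[\pi(t+1/2)/n]$. The average of $\mathrm e^{2\mathrm i\alpha_t}$ is real and tends to the Bessel function $J_0(a)$. So the reflections sum to zero for some $a=a_n$ tending to the first zero $j_0\approx2.405$ of $J_0$. For $p=1/2$, the squared norm of the season map is
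$$\prod_{t=0}^{n-2}\cos^2(\alpha_{t+1}-\alpha_t)=1-\big(j_0^2/8+o(1)\big)\frac{\pi^2}{n},$$
and $j_0^2/8\approx0.72<1$.

## 5. Concluding remarks

We have analyzed the Elo algorithm under actual round-robin schedules. The practical conclusions are the following.

- The random-scheduling time constant can fail when $\beta M$ is large. In the range of Theorem 3, the worst case is $\beta M^2/(2\pi^2)$ rounds, and the standard schedule attains it.
- In the homogeneous model with the circle method and odd $M$, raising $\beta\bar h$ above roughly $\pi/M$ slows convergence.
- Drawing the order of the rounds at random restores forgetting within $O(1/\beta)$ rounds, without changing any round.

Some questions remain open. The $o(1)$ in Theorem 1 is not explicit. For even $M$ and fixed $p$, the optimal constant in (13) is only located between $\pi^2$ and $4\pi^2$. The extremal schedules between the two thresholds of Theorem 2 are not identified. Lastly, Theorem 4(a) is probably not sharp at fixed $\beta$, where the homogeneous model predicts order $M$ seasons.

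## Appendix A. Proof of Lemma 1

Assume that $\mathcal E=\mathbb E\int\dot X^2$ is finite and that $\mu$ is not a point mass. Let $f$ be the density of the absolutely continuous part of $\mu$. Let $I$ be the interior of the convex hull of the support of $\mu$. Below, "a.e." refers to Lebesgue measure.

**Step 1: $f>0$ a.e. on $I$.** Let $N(x)$ be the number of solutions of $X(s)=x$. For $x\in I$, the event $X(0)<x<X'(0)$ has positive probability. On this event, one of the two paths visits $x$, because they meet. Hence $\mathbb EN(x)>0$.

Remove from $\{x\in I:f(x)=0\}$ a null set carrying the singular part of $\mu$, and call the remainder $Z$. Then $\mu(Z)=0$, and the area formula gives
$$\int_Z\mathbb EN(x)\,dx=\mathbb E\int_0^1\mathbf 1_Z(X(s))\,|\dot X(s)|\,ds=0.$$
So $Z$ is null.

**Step 2: an upper bound on meeting rates.** Apply Fubini's theorem, and the Lebesgue differentiation theorem to the $L^1$-valued map $s\mapsto\dot X(s)$. For a.e. $s\in(0,1)$, the derivative $V=\dot X(s)$ exists almost surely and is integrable, and
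$$\Delta_h:=\sup_{0\le r\le h}|X(s+r)-X(s)-rV|\quad\text{satisfies}\quad\mathbb E\Delta_h=o(h).$$
Fix such an $s$. Let $\nu_x$ be the law of $V$ given $X(s)=x$, and put
$$G(x,v)=f(x)\int|w-v|\,\nu_x(dw).$$
For $v\in\mathbb R$ and $\epsilon>0$, with $h\to0$ along reciprocals of integers, define
$$L_{v,\epsilon}(x)=\liminf_{h\to0}\frac1h\Pr\{|X(s+r)-x-rv|\le\epsilon h\text{ for some }r\in[0,h]\}.$$
We claim that
$$L_{v,\epsilon}(x)\le G(x,v)+2\epsilon f(x)\quad\text{for a.e. }x. \tag{17}$$

Let $W$ be a function of $V$ with finitely many values, and consider the random interval
$$J_h=\{X(s)+r(W-v)+a:\ 0\le r\le h,\ |a|\le\epsilon h\}.$$
The event in the definition of $L_{v,\epsilon}(x)$ implies $x\in J_h^+$, where $J_h^+$ is $J_h$ extended at both ends by $\Delta_h+h|V-W|$.

On $\{W=w\}$, the condition $x\in J_h$ places $X(s)$ in an interval that contains $x$ and has length $h(|w-v|+2\epsilon)$. Differentiating the finitely many measures $\Pr\{X(s)\in\cdot\,,W=w\}$, we obtain, for a.e. $x$,
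$$h^{-1}\Pr\{x\in J_h\}\to f(x)\,\mathbb E\big[\,|W-v|+2\epsilon\mid X(s)=x\big].$$
For the extensions,
$$\int h^{-1}\Pr\{x\in J_h^+\setminus J_h\}\,dx=2\mathbb E\Delta_h/h+2\mathbb E|V-W|.$$
Fatou's lemma now gives
$$\int[L_{v,\epsilon}(x)-G(x,v)-2\epsilon f(x)]_+\,dx\le3\,\mathbb E|V-W|.$$
The right side can be made arbitrarily small, which proves (17). Outside one null set, (17) holds for all rational $v$ and $\epsilon$.

**Step 3: the median path.** Conditionally on $X=\chi$, the time $T$ is uniform and $X'$ has the law of $X$. So, for almost every path $\chi$, an independent path meets $\chi$ during $[s,s+h]$ with probability at least $h$. It follows that $L_{v,\epsilon}(\chi(s))\ge1$ whenever $|v-\dot\chi(s)|<\epsilon$.

Combine this with (17) and let $\epsilon\to0$. For a.e. $x\in I$, we get $G(x,v)\ge1$ for $\nu_x$-almost every $v$. By continuity, this holds on the whole support of $\nu_x$. The support contains the smallest median of $\nu_x$, and a median minimizes $G(x,\cdot)$. Therefore $G(x,0)\ge1$, and
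$$\mathbb E\dot X(s)^2\ge\int_If(x)\Big(\int|w|\,\nu_x(dw)\Big)^2dx\ge\int_I\frac{dx}{f(x)}.$$
Integrating over $s$ gives $\mathcal E\ge\int_Idx/f(x)$.

**Step 4: the constant.** Let $Q$ be the quantile function of $\mu$. For $0<u<u'<1$, the open interval $(Q(u),Q(u'))$ lies in $I$ and has $\mu$-measure at most $u'-u$. By the Cauchy–Schwarz inequality,
$$\frac{[Q(u')-Q(u)]^2}{u'-u}\le\int_{Q(u)}^{Q(u')}\frac{dx}{f(x)}.$$
The sum of the left side over any partition is thus at most $\mathcal E$. By F. Riesz's criterion, $Q$ is absolutely continuous and $\int_0^1Q'^2\le\mathcal E$. Finally, Wirtinger's inequality gives
$$\int_0^1Q'^2\ge\pi^2\int_0^1\Big(Q-\int_0^1Q\Big)^2=\pi^2\operatorname{Var}(\mu).\qquad∎$$

## Appendix B. Determination of (11)

Since $2\sin\phi<p/q\le1$, we have $n\ge7$. For $\kappa\in[\phi,2\phi]$, the left side of (9) is negative at $q$ and positive at $1$. Thus $\lambda=\lambda(\kappa)$ lies in $(q,1)$. Put
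$$A=\lambda\sin\kappa,\qquad B=1-\lambda\cos\kappa,$$
$$W(j)=A\sin[\kappa(j-n/2)]+B\cos[\kappa(j-n/2)].$$
From (9), we get $A^2+B^2=2pB$ and
$$\lambda W(j-1)=qW(j)-pW(n-j)\quad\text{for all }j. \tag{18}$$

In round $t$, give team $i$ the position $j\in\{0,\dots,n-1\}$ with $j\equiv2i-t$. Position $j\ge1$ meets position $n-j$, position $0$ meets $\infty$, and then every position decreases by one modulo $n$. Try
$$e_t(i)=(-\lambda)^t(-1)^jW(j),\qquad e_t(\infty)=-(-\lambda)^t\frac{pW(0)}{\lambda+q}.$$
This satisfies (6) at $\infty$, and at all positions $j\ge1$ by (18). At position $0$, using (18) with $j=n$, the requirement becomes $q[W(0)+W(n)]=\Gamma W(0)$, where $\Gamma=p(1+\lambda)/(\lambda+q)$. With $\vartheta=n\kappa/2$, this is
$$(2q-\Gamma)B\cos\vartheta+\Gamma A\sin\vartheta=0. \tag{19}$$

Since $\lambda,q\ge1/2$, we have $\Gamma\le3p/2$ and $2q-\Gamma\ge1/4$. The left side of (19) is positive at $\kappa=\phi$ and negative at $\kappa=2\phi$, so it has a root in between. At this root, $A\ge\frac12\sin\phi\ge1/n$ and $A/B\le2p/A$. Hence
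$$\vartheta-\frac\pi2\le-\cot\vartheta=\frac{\Gamma}{2q-\Gamma}\cdot\frac AB\le12p^2n,$$
which gives the bound in (11).

We have $\mathbf e_n=-\lambda^n\mathbf e_0$, so $\mathbf e_0\in\mathcal V$ by conservation of the sum. Finally, $\|\mathbf e_0\|_\infty^2\le A^2+B^2$, while
$$\sum_{j<n}W(j)^2\ge(A^2+B^2)\Big(\frac n2-\frac1{2\sin\kappa}\Big)\ge(A^2+B^2)\frac n4.$$
Thus $\mathbf e_0\neq\mathbf 0$ and $\|\mathbf e_0\|^2\ge M\|\mathbf e_0\|_\infty^2/8$, as used in Theorem 3. ∎

## Appendix C. Proof of Theorem 4

The constants implied by $\lesssim$ depend only on $b$ and $\eta$. The difference $\boldsymbol\delta_t$ obeys (3), with $|u_k|\le2$ and $M/2\le\|\boldsymbol\delta_0\|^2\le M$.

Fix $R\ge1$, and write $a_k=\mathbf x_k^{\mathsf T}(\boldsymbol\theta_t-\boldsymbol\theta^*)$ for the run started at $\mathbf 0$. Call game $k$ *typical* if $|a_k|\le R$. A typical game has $p_k\ge\beta\sigma'(2b+|\eta|+R+2)\gtrsim\beta\mathrm e^{-R}$. By (4),
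$$\sum_{k\ \rm typical}u_k^2\lesssim M\mathrm e^R/\beta. \tag{20}$$

Let $D_k=\sigma(\mathbf x_k^{\mathsf T}\boldsymbol\theta_t+\eta)-\sigma(\mathbf x_k^{\mathsf T}\boldsymbol\theta^*+\eta)$, so that $D_k^2\le a_kD_k/4$. The conditional expected change of $\|\boldsymbol\theta_t-\boldsymbol\theta^*\|^2$ in game $k$ is at most
$$-2\beta a_kD_k+2\beta^2D_k^2+\beta^2/2\le-\beta a_kD_k+\beta^2/2.$$
An atypical game has $a_kD_k\gtrsim R$. Summing over games, the number $N_T$ of atypical games in rounds $0,\dots,T$ satisfies, for $T\ge1$,
$$\mathbb EN_T\lesssim M(1/\beta+\beta T)/R. \tag{21}$$

**Part (a).** Use (7) with $\kappa=2\phi$, and set $c_t(\infty)=1$ and $s_t(\infty)=0$. For both parities of $M$, we have $\mathbf P_t\mathbf c_t=\mathbf c_t$ and $\mathbf P_t\mathbf s_t=-\mathbf s_t$. In particular, $\boldsymbol\delta_{t+1}^{\mathsf T}\mathbf c_t=\boldsymbol\delta_t^{\mathsf T}\mathbf c_t$. By (8),
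$$|\boldsymbol\delta_{t+1}^{\mathsf T}\mathbf c_{t+1}-\boldsymbol\delta_t^{\mathsf T}\mathbf c_t|\le\kappa\sum_{k\in\mathcal G_{t+1}}|u_k|+M\kappa^2/2.$$
Sum over $t<T$. Use the Cauchy–Schwarz inequality with (20) for typical games, and (21) for the others. This gives
$$\frac1M\mathbb E\big|\boldsymbol\delta_T^{\mathsf T}\mathbf c_T-\|\boldsymbol\delta_0\|^2\big|\lesssim\sqrt{\frac{\mathrm e^RT}{\beta M^2}}+\frac1{\beta M}+\frac{\beta T}{RM}+\frac T{M^2}.$$

Put $y=\beta^2M$ and $R=1+\frac12\ln(1+y)$, and recall that $\ln(1+y)\le y/\sqrt{1+y}$. For $T\le c(M/\beta)\ln(1+y)$, the right side is at most $\sqrt{c\,\mathrm e}+1/C+4c$. For small $c$ and large $C$, we conclude that $\mathbb E\boldsymbol\delta_T^{\mathsf T}\mathbf c_T\ge\frac34\|\boldsymbol\delta_0\|^2$. Since $\boldsymbol\delta_T\in\mathcal V$ and the projection of $\mathbf c_T$ onto $\mathcal V$ has norm $\|\boldsymbol\delta_0\|$, part (a) follows.

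**Part (b).** After $t\le n/4$ rounds, (2) shows that the matrices of the remaining rounds sum to at most $t\mathbf I$ on $\mathcal V$. Given the past, the quantity $\sum_{k\in\mathcal G_t}u_k^2=\boldsymbol\delta_t^{\mathsf T}(\mathbf I-\mathbf P_t)\boldsymbol\delta_t$ therefore has expectation at least
$$\Big(1-\frac t{n-t}\Big)\|\boldsymbol\delta_t\|^2\ge\frac23\|\boldsymbol\delta_t\|^2.$$
Sum over $t<T\le n/4$. Since $\|\boldsymbol\delta_t\|$ is nonincreasing, (20) and (21) yield
$$\frac1M\mathbb E\|\boldsymbol\delta_T\|^2\lesssim\frac{\mathrm e^R}{\beta T}+\frac1R.$$
Choose $R$ large, and then $T=\lceil C_1/\beta\rceil$ with $C_1$ large, so that the left side is at most $1/32$. For large $C$, we have both $T\le n/4$ and $T\le C/\beta$. Monotonicity extends the bound to all later rounds. ∎
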